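# Sharp convergence conditions for the inexact and shifted GSOR methods for a class of complex linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edalatpour, Hezari and Salkuyeh introduced an inexact and a shifted variant of the generalized SOR (GSOR) method for linear systems with matrix $W+iT$, where $W$ and $T$ are real symmetric and $W$ is positive definite. They proved that the inexact method converges for a sufficiently small inner tolerance, measured in an unspecified norm. We replace this by necessary and sufficient conditions for worst-case convergence. For the stopping rule of their theorem we find the critical tolerance in the energy norm. For the stopping rule of their algorithm we find the exact worst-case convergence factor, including its dependence on the condition number of $W$ when Euclidean residuals are used. The corresponding critical tolerance has a closed form when the relaxation parameter is at least the optimal GSOR parameter. We also treat Galerkin inner solvers in the energy norm. Finally, the shifted method with exact subsystem solves and a fixed number $l$ of inner sweeps converges for all systems, shifts and admissible relaxation parameters if and only if $l=1$ or $l$ is even.

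**Keywords:** Complex symmetric systems, GSOR method, inexact iteration, inner tolerance, two-stage method.

**AMS Subject Classification:** 65F10, 93D09.

## 1 Introduction

We study the linear system
$$(W+iT)(x+iy)=f+ig,$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $x,y,f,g\in\mathbb R^n$. Its real form is
$$\mathcal Cu\equiv\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv d.\tag{1}$$
The GSOR method of Salkuyeh et al. [11] is the iteration $\mathcal Mu_{k+1}=\mathcal Nu_k+\beta d$, where
$$\mathcal M=\begin{bmatrix}W&0\\ \beta T&W\end{bmatrix},\qquad \mathcal N=\mathcal M-\beta\mathcal C.$$
If $W^{-1}T$ has spectral radius $\rho$, the method converges exactly for $0<\beta<2/(1+\rho)$, and the best parameter is
$$\beta_*=\frac{2}{1+\sqrt{1+\rho^2}}.$$

Edalatpour et al. [3] allowed the systems with matrix $W$ to be solved approximately, which gives the inexact GSOR (IGSOR) method. Their Theorem 2 takes a norm with $\|\mathcal M^{-1}\mathcal N\|<1$ and proves convergence when the relative inner residuals are at most
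$$\varepsilon<\frac{1-\|\mathcal M^{-1}\mathcal N\|}{\beta\|\mathcal M^{-1}\|\,\|\mathcal C\|}.\tag{2}$$
The norm comes from an existence theorem, and the condition is only sufficient. They also proposed a shifted GSOR (SGSOR) method. They proved that it converges with sufficiently many inner sweeps [3, Theorem 3], or with one sweep and a sufficiently small shift [3, Corollary 1].

Golub and Overton [6] obtained error bounds for the related inexact Chebyshev and Richardson methods. Frequency-domain methods were applied to gradient methods with relative errors by Lessard et al. [10] and Gannot [5], and we borrow that approach. GSOR is a preconditioned alternating gradient descent-ascent method. Vasin et al. [12] proved a sharp relative error threshold for simultaneous descent-ascent with a free step size, and examined the alternating version numerically.

Two-stage methods are known to converge for arbitrary inner iteration counts under sign conditions, or for suitable splittings of Hermitian positive definite matrices [2, 4, 9]. The parity of the count plays a role for symmetric $m$-step preconditioners [1]. These results do not cover the general system (1).

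In this paper we replace (2) by exact thresholds. They are sharp over the stated classes of systems and inner solvers. A particular solver on a particular system may tolerate more. We also determine which fixed numbers of inner sweeps make SGSOR converge unconditionally.

We write $\operatorname{spr}(\cdot)$ for the spectral radius and $u^*$ for the solution of (1), and we set
$$B=TW^{-1},\qquad q=1-\beta,\qquad \gamma=\frac2\beta-1 .$$
The GSOR convergence condition then reads $\gamma>\operatorname{spr}(B)$.

Section 2 treats the inexact method and Section 3 the shifted method. Section 4 applies the results to the preconditioned method, Section 5 gives numerical values, and Section 6 concludes.

## 2 The inexact GSOR method

In this section $\rho>0$ is an upper bound for $\operatorname{spr}(B)$. We assume $0<\beta<2/(1+\rho)$, that is, $\gamma>\rho$. Two stopping rules occur in [3].

**The IGSOR method with the joint rule.** *For $k=0,1,\ldots$, put $r_k=\beta(d-\mathcal Cu_k)$ and find $u_{k+1}$ with*
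$$\mathcal M(u_{k+1}-u_k)=r_k+v_k,\qquad \|v_k\|\le\varepsilon\|r_k\|.\tag{J}$$

**The IGSOR method with the separate rule.** *For $k=0,1,\ldots$, put $x_{k+1}=x_k+s_k$ and $y_{k+1}=y_k+t_k$, where*
$$\begin{aligned}\|\hat r_k-Ws_k\|&\le\varepsilon\|\hat r_k\|,&\hat r_k&=\beta(f-Wx_k+Ty_k),\\ \|\tilde r_k-Wt_k\|&\le\varepsilon\|\tilde r_k\|,&\tilde r_k&=\beta(g-Tx_{k+1}-Wy_k).\end{aligned}\tag{S}$$

Rule (J) is the hypothesis of [3, Theorem 2], while (S) defines the algorithm of [3]. They differ because $\tilde r_k$ involves $x_{k+1}$, so we treat both. A *run* is any sequence obeying the rule. Thus the inner solver may be nonlinear and may change at every step.

All norms below come from inner products. They are extended to complex vectors and to pairs of vectors by adding squares. The *energy norm* of a residual is $\|v\|_E=(v^*W^{-1}v)^{1/2}$, and $B$ is self-adjoint in it. A norm has *distortion at most $\kappa$* if, after multiplication by a constant,
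$$\|v\|_E^2\le\|v\|^2\le\kappa\|v\|_E^2\quad\text{for all }v.$$
The Euclidean norm has distortion $\kappa_2(W)$.

The first lemma is a simple form of Popov's frequency criterion (see [5, Theorem 1]). We include a proof for completeness.

**Lemma 1.** *Consider $\xi_{j+1}=\mathcal A\xi_j+\mathcal Bp_j$ and $a_j=\mathcal L\xi_j$, with transfer function $G(z)=\mathcal L(zI-\mathcal A)^{-1}\mathcal B$. Let $r>\operatorname{spr}(\mathcal A)$. Let $\mathcal Q$ be a Hermitian form with $\mathcal Q(a,0)\ge0$ for all $a$, and*
$$\mathcal Q(G(z)p,p)<0\qquad(|z|=r,\ p\neq0).$$
*Then there are $C$ and $r'<r$ such that $\|\xi_j\|\le Cr'^j\|\xi_0\|$ on every trajectory with $\mathcal Q(a_j,p_j)\ge0$ for all $j$.*

*Proof.* By compactness the hypotheses also hold for some $r'<r$. Dividing the $j$th terms by $r'^j$, we may assume $r'=1$.

Fix $N$, replace $p_j$ by zero for $j\ge N$, and continue the recurrence. The new trajectory is square summable and still satisfies $\mathcal Q(a_j,p_j)\ge0$. Its output is the response to $p$ plus a term of $\ell^2$ norm $O(\|\xi_0\|)$. Parseval's identity gives
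$$0\le\sum_j\mathcal Q(a_j,p_j)\le-\eta\|p\|_{\ell^2}^2+C_1\|\xi_0\|\|p\|_{\ell^2}+C_1\|\xi_0\|^2,$$
with $\eta>0$ and $C_1$ independent of $N$. Hence $\|p\|_{\ell^2}\le C_2\|\xi_0\|$. Since $\operatorname{spr}(\mathcal A)<1$, this gives $\|\xi_N\|\le C\|\xi_0\|$. □

We mostly take $\mathcal Q(a,p)=\varepsilon^2\|a\|^2-\|p\|^2$, for which the hypothesis is $\varepsilon\|G(z)\|<1$.

**Remark 1.** The standard converse is as follows. If $\varepsilon\|G(z)p\|\ge\|p\|>0$, then $p_j=z^jp$ and $a_j=z^jG(z)p$ form a trajectory with $\|p_j\|\le\varepsilon\|a_j\|$, whose size is proportional to $|z|^j$. For real $z$ we can take $p$ real. Otherwise its real and imaginary parts together give a real run for the doubled system $\operatorname{diag}(W,W)$, $\operatorname{diag}(T,T)$.

The next theorem gives the exact replacement for (2).

**Theorem 1.** *Use rule (J) in a norm in which $B$ is self-adjoint, for example the energy norm, or the Euclidean norm if $WT=TW$. Define $\varepsilon_J>0$ by*
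$$\varepsilon_J^2=\frac1{1+\rho^2}\begin{cases}1-\dfrac{\rho^2}{\gamma^2-1},&\gamma\rho<\gamma^2-1,\\[2mm](\gamma-\rho)^2,&\gamma\rho\ge\gamma^2-1.\end{cases}$$
*If $\varepsilon<\varepsilon_J$, every run converges linearly to $u^*$. If $\varepsilon\ge\varepsilon_J$, there is a nonconvergent run for $W=I_2$, $T=\rho I_2$. In the case $\gamma\rho\ge\gamma^2-1$, which includes all $\beta\ge\beta_*$, such a run exists for every system with $\operatorname{spr}(B)=\rho$.*

*Proof.* The transfer function from $v_k$ to $r_k$ is $G(z)=-\beta\mathcal C(z\mathcal M-\mathcal N)^{-1}$. The common right factor $\operatorname{diag}(W,W)$ cancels, so its blocks are functions of $B$. An orthonormal eigenbasis of $B$ reduces the computation to $W=1$, $T=\mu$, with $|\mu|\le\rho$.

For $z=e^{2i\vartheta}$ we then have
$$z\mathcal M-\mathcal N=\beta e^{i\vartheta}\begin{bmatrix}\delta&-\mu e^{-i\vartheta}\\ \mu e^{i\vartheta}&\delta\end{bmatrix},\qquad\delta=\cos\vartheta+i\gamma\sin\vartheta.\tag{3}$$
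The last matrix is $\delta I$ plus a skew-Hermitian matrix, so it is normal, with eigenvalues $\delta\pm i\mu$. Also $\mathcal C$ is $\sqrt{1+\mu^2}$ times an orthogonal matrix. Therefore
$$\min_{|z|=1}\|G(z)\|^{-2}=\frac1{1+\mu^2}\min_{0\le s\le1}\left[1-s^2+(\gamma s-|\mu|)^2\right].$$

If $\gamma|\mu|<\gamma^2-1$, the minimum is at $s=\gamma|\mu|/(\gamma^2-1)$. Otherwise it is at $s=1$, which corresponds to $z=-1$. The value is the expression for $\varepsilon_J^2$ with $|\mu|$ in place of $\rho$, and it is continuous and decreasing in $|\mu|$. Lemma 1 and Remark 1 give the assertions.

Finally, $\beta\ge\beta_*$ means $\gamma^2-1\le\rho^2$, which implies $\gamma^2-1<\gamma\rho$. □

For an inner-product norm, (2) is what Lemma 1 gives if $\|G(z)\|$ is bounded by $\beta\|\mathcal C\|\|\mathcal M^{-1}\|/(1-\|\mathcal M^{-1}\mathcal N\|)$. Theorem 1 removes the loss in this estimate.

We turn to rule (S), where we allow any inner-product norm. For $\kappa\ge1$ put
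$$\chi=\frac{\kappa-1}{2\sqrt\kappa},\qquad \nu(g_1,g_2)=\left\|\begin{bmatrix}g_1&\chi(g_1-g_2)\\0&g_2\end{bmatrix}\right\|_2 .$$
The following lemma is in the spirit of Wielandt's inequality, and its proof uses the idea of the Davis–Wielandt shell.

**Lemma 2.** *(a) Let $Z$ be normal in the energy inner product, with spectrum in a compact connected subset $\Gamma$ of a circle or line. In every norm of distortion at most $\kappa$,*
$$\|Z\|\le\max_{g_1,g_2\in\Gamma}\nu(g_1,g_2).$$
*(b) If $g_1,g_2$ lie in the closed disc with centre $m$ and radius $R$, then*
$$\nu(g_1,g_2)\le\sqrt{|m|^2+\chi^2R^2}+R\sqrt{1+\chi^2}.$$
*Equality holds for $g_{1,2}=m\pm R$ with $m$ real.*

*Proof.* (a) Use an energy-orthonormal eigenbasis of $Z$, so that $\|v\|^2=v^*Hv$ with $I\preceq H\preceq\kappa I$. For $v^*v=1$ let
$$\bar g=v^*Zv,\qquad t=(Zv)^*Zv,\qquad\sigma^2=t-|\bar g|^2 .$$
These are the mean, second moment and variance of a probability distribution on $\Gamma$.

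For $L>0$, the matrix $Zv(Zv)^*-L^2vv^*$ has at most two nonzero eigenvalues $\lambda_+\ge0\ge\lambda_-$. Their sum is $t-L^2$ and their product is $-L^2\sigma^2$. Hence
$$\|Zv\|^2-L^2\|v\|^2\le\kappa\lambda_++\lambda_-=\frac{\kappa+1}2(t-L^2)+\frac{\kappa-1}2\sqrt{(t-L^2)^2+4L^2\sigma^2}.$$
The right side is nonpositive if
$$t+2\chi L\sigma\le L^2.\tag{4}$$

The set $\{(g,|g|^2):g\in\Gamma\}\subset\mathbb R^3$ is connected and planar. By the Fenchel–Bunt theorem, each point in the convex hull of a connected planar set is a convex combination of two points of the set. We may therefore assume that the distribution is supported on two points $g_1,g_2\in\Gamma$.

With weights $s$ and $1-s$ we have $\sigma=\sqrt{s(1-s)}\,|g_1-g_2|$. The maximum over $s$ of the left side of (4) is
$$\tfrac12(|g_1|^2+|g_2|^2)+\sqrt{\tfrac14(|g_1|^2-|g_2|^2)^2+\chi^2L^2|g_1-g_2|^2}.$$
This is at most $L^2$ exactly when $L\ge\max|g_i|$ and
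$$(L^2-|g_1|^2)(L^2-|g_2|^2)\ge\chi^2L^2|g_1-g_2|^2 .$$
These two conditions say that $L\ge\nu(g_1,g_2)$. Thus (4) holds for all weights if and only if $L\ge\nu(g_1,g_2)$, which proves (a).

(b) For any weights put $h=|\bar g-m|$. Then $\sigma^2\le R^2-h^2$ and $t\le|m|^2+R^2+2|m|h$. By the Cauchy–Schwarz inequality,
$$t+2\chi L\sigma\le|m|^2+R^2+2R\sqrt{|m|^2+\chi^2L^2}.$$
The right side equals $L^2$ when $L$ is the asserted bound. For $g_{1,2}=m\pm R$ with $m$ real, it also equals the maximum computed in (a), which gives equality. □

We now write IGSOR as a recurrence over half-steps. Define
$$a_{2k}=\frac{(-1)^k}\beta\hat r_k,\qquad p_{2k}=\frac{(-1)^k}{\beta}(Ws_k-\hat r_k),\qquad b_{2k}=(-1)^k(g-Tx_k-Wy_k),$$
$$a_{2k+1}=\frac{(-1)^k}\beta\tilde r_k,\qquad p_{2k+1}=\frac{(-1)^k}{\beta}(Wt_k-\tilde r_k),\qquad b_{2k+1}=(-1)^{k+1}(f-Wx_{k+1}+Ty_k).$$
Substitution shows that (S) is equivalent to
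$$a_{j+1}=b_j-\beta B(a_j+p_j),\qquad b_{j+1}=-qa_j+\beta p_j,\qquad\|p_j\|\le\varepsilon\|a_j\|.\tag{5}$$
Moreover $(a_{2k};b_{2k})=(-1)^k(d-\mathcal Cu_k)$. The transfer function from $p$ to $a$ is $G(z,B)$, where
$$G(z,\mu)=\frac{\beta(1-z\mu)}{z^2+\beta\mu z+q}=-1+\frac{z+z^{-1}}{\beta(\zeta+\mu)},\qquad\zeta=\frac{z+qz^{-1}}\beta.\tag{6}$$

Let $r_0$ be the largest modulus of a root of $z^2+\beta\mu z+q$ for $|\mu|\le\rho$. Since $|q|<1$ and $0<\beta\rho<1+q$, we have $0<r_0<1$. For $r>r_0$ define
$$\Phi(r)=\max\big\{\nu\big(G(z,\mu_1),G(z,\mu_2)\big):\ |z|=r,\ \mu_1,\mu_2\in[-\rho,\rho]\big\}.$$
The *worst-case convergence factor* $\Theta$ is the supremum of $\limsup_k\|u_k-u^*\|^{1/k}$. It is taken over all systems with $\operatorname{spr}(B)\le\rho$, all norms of distortion at most $\kappa$, and all runs of (S).

**Theorem 2.** *For each $\varepsilon>0$ the equation $\varepsilon\Phi(r)=1$ has a unique solution $r>r_0$, and $\Theta=r^2$. The supremum is attained with $n\le4$, the Euclidean norm and $\kappa_2(W)=\kappa$. All runs in this class converge to $u^*$ if and only if*
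$$\varepsilon<\varepsilon_S:=1/\Phi(1).$$

*Proof.* Put
$$B_0=\begin{bmatrix}\mu_1&\chi(\mu_1-\mu_2)\\0&\mu_2\end{bmatrix}.$$
Then $\nu(G(z,\mu_1),G(z,\mu_2))=\|G(z,B_0)\|_2$.

The function $zG(z,B_0)$ is analytic for $|z|>r_0$, including infinity. By the maximum principle, $r\Phi(r)$ is nonincreasing. So the continuous positive function $\Phi$ decreases strictly to zero. The numerator and denominator in (6) have no common root, since the denominator equals $1+\mu^{-2}$ at $z=1/\mu$. Hence $\Phi(r)\to\infty$ as $r\downarrow r_0$. This proves existence and uniqueness of $r$.

By (6), the image of $[-\rho,\rho]$ under $G(z,\cdot)$ is a compact connected subset of a circle or line. Lemma 2(a) gives $\|G(z,B)\|\le\Phi(|z|)$. Applying Lemma 1 to (5) at every radius larger than $r$ gives $\Theta\le r^2$.

Conversely, choose $z,\mu_1,\mu_2$ attaining $\Phi(r)$. Let $V$ have columns $(1;0)$ and $(-\chi;1)/\sqrt{1+\chi^2}$, and set
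$$W=VV^T,\qquad T=V\operatorname{diag}(\mu_1,\mu_2)V^T.$$
Then $TW^{-1}=B_0$. The eigenvalues of $V^TV$ are $1\pm(\kappa-1)/(\kappa+1)$, so $\kappa_2(W)=\kappa$. Remark 1 gives a run, for this system or its double, whose residual norm is a nonzero constant times $r^{2k}$. This proves $\Theta=r^2$. It also shows that convergence fails when $r\ge1$, that is, when $\varepsilon\Phi(1)\ge1$. □

The next theorem evaluates these quantities in the two cases of most interest.

**Theorem 3.** *(i) Let $\beta_*\le\beta<2/(1+\rho)$ and $\kappa\ge1$. Then*
$$\Phi(r)=\sqrt{m(r)^2+\chi^2R(r)^2}+R(r)\sqrt{1+\chi^2},$$
*where*
$$m(z)=\frac{\beta\big((1+\beta\rho^2)z^2+q\big)}{(z^2+q)^2-\beta^2\rho^2z^2},\qquad R(z)=\frac{\beta\rho z(1+z^2)}{(z^2+q)^2-\beta^2\rho^2z^2}.$$
*In particular,*
$$\varepsilon_S=\frac{\gamma^2-\rho^2}{\sqrt{(\gamma+\rho^2)^2+\chi^2\rho^2(1+\gamma)^2}+\rho(1+\gamma)\sqrt{1+\chi^2}}.\tag{7}$$
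*(ii) Let $\kappa=1$ and $0<\beta<2/(1+\rho)$. Then*
$$\varepsilon_S^2=\min_{0\le c\le1}\frac{(\gamma c-\rho)^2+1-c^2}{1+2\rho c+\rho^2}.$$

*Proof.* (i) A direct computation gives $G(z,\mp\rho)=m(z)\pm R(z)$. Taking $z=r$ in the equality case of Lemma 2(b) gives the lower bound for $\Phi(r)$.

For the upper bound, fix $z=re^{i\theta}$. By Lemma 2(b), it suffices to enclose $G(z,[-\rho,\rho])$ in a disc whose centre has modulus at most $m(r)$ and whose radius is at most $R(r)$.

The assumption $\beta\ge\beta_*$ means $\beta^2\rho^2\ge4q$, so $z^2-\beta\rho z+q$ has real roots. Let $\lambda_1\ge\lambda_2\ge0$ be their squares. Then $r^2>\lambda_1\ge|q|$, and the denominator of $m$ and $R$ is $(z^2-\lambda_1)(z^2-\lambda_2)$. Thus $|R(z)|\le R(r)$. Also
$$m(z)=\frac\beta{z^2-\lambda_2}\left(1+\beta\rho^2+\frac{(1+\beta\rho^2)\lambda_1+q}{z^2-\lambda_1}\right)$$
and $(1+\beta\rho^2)\lambda_1+q\ge0$, so $|m(z)|\le m(r)$.

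Suppose first that $|\zeta|\ge\rho$. For real $\mu$,
$$\left|\frac1{\zeta+\mu}-\frac\zeta{\zeta^2-\rho^2}\right|=\frac{|\rho^2+\zeta\mu|}{|\zeta+\mu|\,|\zeta^2-\rho^2|},$$
$$\rho^2|\zeta+\mu|^2-|\rho^2+\zeta\mu|^2=(\rho^2-\mu^2)(|\zeta|^2-\rho^2).\tag{8}$$
So for $|\mu|\le\rho$, the point $1/(\zeta+\mu)$ lies in the disc whose diameter has endpoints $1/(\zeta\pm\rho)$. By (6), $G(z,\mu)$ lies in the disc with centre $m(z)$ and radius $|R(z)|$, as required.

Suppose now that $|\zeta|<\rho$. Then $\zeta$ is not real, because $\zeta+\mu\ne0$ on $[-\rho,\rho]$. The points $1/(\zeta+\mu)$ lie on the circle through zero with centre $1/(2i\operatorname{Im}\zeta)$. Hence $G(z,\mu)$ lies on the circle with centre and radius
$$-1+\frac{(r-r^{-1})-i(r+r^{-1})\cot\theta}{2(r-q/r)},\qquad\frac{\sqrt{(r-r^{-1})^2+(r+r^{-1})^2\cot^2\theta}}{2(r-q/r)}.$$
Both the modulus of the centre and the radius increase with $|\cot\theta|$.

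At $z=\pm r$ we have $|\zeta|=(r+q/r)/\beta>\rho$. We can therefore increase $|\cot\theta|$ until we reach a point $z'$ with $|\zeta|=\rho$. By (8), the circle at $z'$ has centre $m(z')$ and radius $|R(z')|$. These obey the required bounds, and hence so do the centre and radius at $z$.

Formula (7) follows from
$$m(1)=\frac{\gamma+\rho^2}{\gamma^2-\rho^2},\qquad R(1)=\frac{\rho(1+\gamma)}{\gamma^2-\rho^2}.$$

(ii) Here $\Phi(1)=\max|G(z,\mu)|$ over $|z|=1$ and $|\mu|\le\rho$. For $z=c+is$ on the unit circle, $\zeta=\gamma c+is$. The inequality $\varepsilon|G(z,-\mu)|<1$ is equivalent to
$$h(c,\mu):=(\gamma^2-1)c^2-2(\gamma+\varepsilon^2)\mu c+(1-\varepsilon^2)(1+\mu^2)>0.$$
It is enough to consider $0\le c\le1$ and $0\le\mu\le\rho$.

Suppose that $h>0$ on the edge $\mu=\rho$. Taking $c=0$ gives $\varepsilon<1$. Since $h(1,\mu)=(\gamma-\mu)^2-\varepsilon^2(1+\mu)^2$ decreases in $\mu$, we also have $h>0$ on the edge $c=1$. Now $h$ is a positive constant plus a homogeneous quadratic. Its positivity on these two edges therefore extends along rays from the origin to the whole rectangle. Thus only $\mu=\rho$ matters, which gives the formula. □

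By (7), for fixed $\rho$ and $\beta\ge\beta_*$, the critical Euclidean tolerance has exact order $\kappa_2(W)^{-1/2}$. For $\kappa=1$ and $\beta\ge\beta_*$, the number $r=\sqrt\Theta$ is the larger root of
$$r^2-(1+\varepsilon)\beta\rho\,r+1-(1+\varepsilon)\beta=0.\tag{9}$$
The worst case is then exact GSOR with parameter $(1+\varepsilon)\beta$.

The CG and preconditioned CG methods, started from zero, also satisfy the Galerkin conditions
$$s_k^T(\hat r_k-Ws_k)=0,\qquad t_k^T(\tilde r_k-Wt_k)=0.\tag{10}$$
The next theorem shows how much this helps.

**Theorem 4.** *Use rule (S) in the energy norm, with inner solves satisfying (10). All such runs converge to $u^*$, for all systems with $\operatorname{spr}(B)\le\rho$, if and only if*
$$\varepsilon<\varepsilon_G:=\left(\frac{\gamma^2-\rho^2}{\gamma^2-\rho^2+(1+\gamma)^2\rho^2}\right)^{1/2}.$$

*Proof.* Let $\varepsilon<\varepsilon_G$ and $\tau^2=\varepsilon^2/(1-\varepsilon^2)$. Then $\tau^2(1+\gamma)^2<\gamma^2/\rho^2-1$. Put $w=a+p$. Condition (10) says that $\langle w_j,p_j\rangle_E=0$, so (S) gives $\|p_j\|_E\le\tau\|w_j\|_E$. Hence the form
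$$\mathcal Q(a,p)=\tau^2\|w\|_E^2-\|p\|_E^2-\frac{2\gamma}{(1+\gamma)\rho^2}\operatorname{Re}\langle w,p\rangle_E$$
is nonnegative along the run, and $\mathcal Q(a,0)\ge0$.

We check the hypothesis of Lemma 1 at $z=c+is$, $|z|=1$, on an eigenvector of $B$ with eigenvalue $\mu$. Put $X=\gamma c+\mu$. By (6), up to a common factor, $p=X+is$ and $w=(1+\gamma)c$. Using $1\ge\mu^2/\rho^2=(X-\gamma c)^2/\rho^2$, we get
$$\begin{aligned}\mathcal Q&=\tau^2(1+\gamma)^2c^2-X^2-1+c^2-2\gamma cX/\rho^2\\&\le-(1+\rho^{-2})X^2-\big(\gamma^2/\rho^2-1-\tau^2(1+\gamma)^2\big)c^2 .\end{aligned}$$
The last expression is negative unless $X=c=0$, and in that case $\mathcal Q=-1$. Lemma 1 gives linear convergence.

For the converse take $W=I_2$ and $T=\rho I_2$, and identify $\mathbb R^2$ with $\mathbb C$. Choose $c=-\rho/\gamma$, so that $X=0$. Then $p_j=isz^j$ and $w_j=(1+\gamma)cz^j$ are orthogonal in $\mathbb R^2$. With $a_j=w_j-p_j$ they give a nonconvergent trajectory of (5) with $|p_j|=\varepsilon_G|a_j|$. □

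In the last example each inner solve is one preconditioned CG step, for a positive definite preconditioner whose inverse maps $a_j$ to $w_j$. This use of variable preconditioners follows Knyazev and Lashuk [8]. We do not claim that $\varepsilon_G$ is sharp for CG with one fixed preconditioner.

## 3 The shifted GSOR method

Let $\alpha>0$ and $W_\alpha=W+\alpha I$. We consider the method of [3] with a constant inner iteration count.

**The SGSOR method with $l$ sweeps.** *For $k=0,1,\ldots$, obtain $u_{k+1}$ by applying $l$ exact GSOR steps to $(\mathcal C+\alpha I)u=\alpha u_k+d$, starting from $u_k$.*

As in [3], we require only that the inner iteration be convergent:
$$0<\beta<\frac2{1+\operatorname{spr}(W_\alpha^{-1}T)}.\tag{11}$$
Put $S=W_\alpha^{-1/2}TW_\alpha^{-1/2}$ and $\Omega=\alpha W_\alpha^{-1}$. Then $0\prec\Omega\prec I$, and (11) means $\|S\|_2<\gamma$. Define
$$D=\begin{bmatrix}I&-S\\S&I\end{bmatrix},\quad K=\begin{bmatrix}\gamma I&S\\S&\gamma I\end{bmatrix},\quad\hat\Omega=\begin{bmatrix}\Omega&0\\0&\Omega\end{bmatrix},$$
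$$\mathcal T=(K+D)^{-1}(K-D),\qquad P=\mathcal T^l .$$

After both components of the error are scaled by $W_\alpha^{1/2}$, an inner sweep reads
$$(K+D)e^{j+1}=(K-D)e^j+2\hat\Omega e^0.$$
Thus $\mathcal T$ is the scaled GSOR matrix, $\operatorname{spr}(\mathcal T)<1$, and the outer iteration matrix is
$$E=P+(I-P)D^{-1}\hat\Omega.$$
A number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue of $E$ exactly when
$$I-H(\lambda)\hat\Omega\ \text{ is singular},\qquad H(\lambda)=(\lambda I-P)^{-1}(I-P)D^{-1}.\tag{12}$$
An orthonormal eigenbasis of $S$ splits $H$ into $2\times2$ blocks $H_\mu$, obtained by replacing $S$ with an eigenvalue $\mu$.

**Lemma 3.** *If $l$ is even, $|\mu|<\gamma$ and $|\lambda|\ge1$, then $\|H_\mu(\lambda)\|_2\le1$.*

*Proof.* All matrices in this proof are $2\times2$. By the maximum principle and continuity, it suffices to take $\lambda=(1+it)/(1-it)$ with $t$ real, $\mu\ne0$ and $\gamma\ne1$. Put $F=D(I-P)^{-1}(I+P)$. Then $H_\mu(\lambda)^{-1}=(D+itF)/(1-it)$, so we must show
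$$\Lambda:=(D+itF)^*(D+itF)-(1+t^2)I\succeq0 .$$

*Step 1: reduction to a scalar inequality.* The matrix $D^{-1}F$ is a rational function of $D^{-1}K=(I-\mathcal T)^{-1}(I+\mathcal T)$. By the Cayley–Hamilton theorem, $F=uK+vD$ with real $u,v$.

Write $D=I+\mu J$ and $K=\gamma I+\mu\Sigma$, where
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\Sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Then $F=pO+u\mu\Sigma$ for some $p\ge0$ and some rotation $O$, and $\det F=p^2-u^2\mu^2$. Expanding gives
$$\Lambda=\big(\mu^2+t^2(p^2+u^2\mu^2-1)\big)I+2t^2pu\mu\,\Sigma O-2tu\gamma\mu\,iJ .$$
The Hermitian involutions $\Sigma O$ and $iJ$ anticommute. Hence
$$\lambda_{\min}(\Lambda)=\mu^2+t^2(p^2+u^2\mu^2-1)-2|tu\mu|\sqrt{t^2p^2+\gamma^2}.$$

Take any $c\ge\gamma^2-\mu^2$ and put $\theta=\mu^2/(c+\mu^2)$, so that $\theta\gamma^2\le\mu^2$. The subtracted term is at most $\theta(t^2p^2+\gamma^2)+t^2u^2\mu^2/\theta$. Therefore
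$$\lambda_{\min}(\Lambda)\ge t^2(1-\theta)\big(\det F-1-\mu^2/c-u^2c\big).$$
It remains to find $c\ge\gamma^2-\mu^2$ with
$$1+\mu^2/c+u^2c\le\det F.\tag{13}$$

*Step 2: computation of $u$ and $\det F$.* We have $\det\mathcal T=q^2$ and $\operatorname{tr}\mathcal T=2q-\beta^2\mu^2$. Put
$$h=\frac2{\gamma^2-1},\qquad X=\frac{q+q^{-1}}2=1+h,\qquad Y=\frac{\operatorname{tr}\mathcal T}{2q}=1-h\mu^2 .$$
Then $X-Y=h(1+\mu^2)$ and $X+Y=h(\gamma^2-\mu^2)$. Together with $0<|q|<1$, this gives $|X|>\max(1,|Y|)$.

Let $C_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and put $\Delta=C_l(X)-C_l(Y)>0$. Denote the traceless part of a matrix by a superscript $\circ$. Then
$$\det(I\mp P)=2q^l\big(C_l(X)\mp C_l(Y)\big),\qquad P^\circ=q^{l-1}U_{l-1}(Y)\,\mathcal T^\circ,$$
$$(D^{-1}F)^\circ=\frac{2P^\circ}{\det(I-P)}=\frac{U_{l-1}(Y)}{q\Delta}\,\mathcal T^\circ .$$
The same computation with $l=1$ gives $(D^{-1}K)^\circ=\mathcal T^\circ/(q(X-Y))$, and $\mathcal T^\circ\ne0$. Consequently
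$$u=\frac{h(1+\mu^2)U_{l-1}(Y)}\Delta,\qquad\det F=(1+\mu^2)\Big(1+\frac{2C_l(Y)}\Delta\Big).$$

*Step 3: choice of $c$.* Write $l=2m$ and $b=U_{m-1}(Y)^2$. By continuity in $\mu$ we may assume $b>0$. We use the identities
$$U_{l-1}=2C_mU_{m-1},\qquad C_l(Y)=2C_m(Y)^2-1=1+2(Y^2-1)U_{m-1}(Y)^2 .$$
Since $|X|>\max(1,|Y|)$, we have $U_{m-1}(X)^2\ge b$. Hence
$$\Delta\ge2b(X^2-Y^2).\tag{14}$$

Choose
$$c=\frac{\Delta}{2bh^2(1+\mu^2)}.$$
By (14), $c\ge\gamma^2-\mu^2$. The Chebyshev identities give
$$u^2c=\frac{(1+\mu^2)(C_l(Y)+1)}\Delta .$$
The identity $h^2\mu^2(1+\mu^2)=(1+\mu^2)(Y^2-1)+\mu^2(X^2-Y^2)$, together with (14), gives
$$\frac{\mu^2}c\le\frac{(1+\mu^2)(C_l(Y)-1)}\Delta+\mu^2 .$$
Adding these two relations proves (13). □

For odd $l$ the situation is different. Let $\sigma_\mu(\lambda)$ be the $(1,1)$ entry of $H_\mu(\lambda)$.

**Lemma 4.** *Let $l\ge3$ be odd. For all sufficiently large $\gamma$ there are $\lambda$ with $|\lambda|>1$, numbers $\mu_1,\mu_2\in(0,\gamma)$, and weights $w_1,w_2>0$ such that*
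$$w_1+w_2<1,\qquad w_1\sigma_{\mu_1}(\lambda)+w_2\sigma_{\mu_2}(\lambda)=1 .$$

*Proof.* Write $l=2m+1$. Start with $\lambda=e^{i(\pi-2l\eta)}$, where $0<\eta<\pi/(2l)$. Its $l$th roots are $\omega_j=e^{2i\vartheta_j}$, where
$$\vartheta_j=\frac{(2j+1)\pi}{2l}-\eta,\qquad -m\le j\le m.$$
The numbers $|\sin\vartheta_j|$ are distinct and lie in $(0,1)$.

Substitute $\mathcal T$ in the partial fraction expansion
$$\frac{1-t^l}{\lambda-t^l}=\sum_j\frac{1-\bar\lambda}{l(1-\bar\omega_j)}\,\frac{1-t}{\omega_j-t}.$$
We have $(\omega I-\mathcal T)^{-1}(I-\mathcal T)D^{-1}=\beta(\omega\mathcal M-\mathcal N)^{-1}$, with $\mathcal M,\mathcal N$ formed from $W=1$, $T=\mu$. So (3) gives
$$\sigma_\mu(\lambda)=\frac{-ie^{il\eta}\cos l\eta}{2l}\sum_j\frac1{\sin\vartheta_j}\left(\frac1{\delta_j+i\mu}+\frac1{\delta_j-i\mu}\right),\qquad\delta_j=\cos\vartheta_j+i\gamma\sin\vartheta_j .$$

Choose
$$\mu_1=\gamma\sin\vartheta_m+\frac1{4l},\qquad\mu_2=-\gamma\sin\vartheta_{-1}.$$
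Both lie in $(0,\gamma)$ for large $\gamma$. Let $\gamma\to\infty$ with $\eta$ fixed. In each case exactly one denominator stays bounded, and
$$\sigma_{\mu_1}(\lambda)\to\frac{2e^{il\eta}\cos l\eta}{\cos\eta\,(1+4il\sin\eta)}=2-6il\eta+O(\eta^2),$$
$$\sigma_{\mu_2}(\lambda)\to\frac{ie^{il\eta}\cos l\eta}{l\sin(\pi/l+2\eta)}=\frac i{l\sin(\pi/l)}+O(\eta).$$

Fix $\eta$ small. The first limit lies strictly below the real axis and the second strictly above it. The segment joining them crosses the real axis at $2+O(\eta)>1$.

These strict properties hold for $\sigma_{\mu_1}(\lambda)$ and $\sigma_{\mu_2}(\lambda)$ when $\gamma$ is large. For each such $\gamma$ they persist when $\lambda$ is moved slightly outside the unit circle. Dividing the convex weights of the crossing point by its value gives $w_1,w_2$. □

**Theorem 5.** *(i) Let $l=1$ or let $l$ be even. Then SGSOR with $l$ sweeps converges to $u^*$ for every system (1), every $\alpha>0$, every $\beta$ satisfying (11) and every initial guess.*

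*(ii) Let $l\ge3$ be odd. For every $\alpha>0$ and every sufficiently small $\beta>0$, there is a system (1) with $n=4$ for which (11) holds and $\operatorname{spr}(E)>1$.*

*Proof.* (i) For even $l$ and $|\lambda|\ge1$, Lemma 3 gives $\|H(\lambda)\hat\Omega\|_2\le\|\Omega\|_2<1$. By (12), $\operatorname{spr}(E)<1$.

For $l=1$ a standard energy argument applies. An eigenpair $(\lambda,e)$ of $E$ satisfies
$$(\lambda-1)(K+\hat\Omega)e+(\lambda+1)(D-\hat\Omega)e=0.$$
The number $a=e^*(K+\hat\Omega)e$ is positive, and $b=e^*(D-\hat\Omega)e$ has positive real part. Hence $|\lambda|=|a-b|/|a+b|<1$.

(ii) Small $\beta$ means large $\gamma$, so we may take the data of Lemma 4. Set
$$S=\operatorname{diag}(\mu_1,-\mu_1,\mu_2,-\mu_2),\qquad v=\tfrac1{\sqrt2}(\sqrt{w_1};\sqrt{w_1};\sqrt{w_2};\sqrt{w_2}),\qquad V=\begin{bmatrix}v&0\\0&v\end{bmatrix}.$$
Replacing $\mu$ by $-\mu$ changes only the signs of the off-diagonal entries of $H_\mu$. So $V^TH(\lambda)V$ is diagonal, with first entry $1$. Therefore $I-H(\lambda)VV^T$ is singular, and by (12) the matrix $E$ formed with $\Omega=vv^T$ has the eigenvalue $\lambda$.

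Since $\|v\|_2<1$, for small $\epsilon>0$ the matrix $\Omega=vv^T+\epsilon I$ satisfies $0\prec\Omega\prec I$. By continuity we still have $\operatorname{spr}(E)>1$. This pair $(S,\Omega)$ arises from
$$W=\alpha(\Omega^{-1}-I)\succ0,\qquad T=\alpha\,\Omega^{-1/2}S\,\Omega^{-1/2}.$$
Condition (11) holds because $\|S\|_2<\gamma$. □

Part (i) removes the smallness assumption on $\alpha$ from [3, Corollary 1]. For constant even counts it also removes the lower bound on the number of sweeps in [3, Theorem 3]. Part (ii) shows that, for general counts, no such lower bound can be independent of the problem. Theorem 5 makes no assertion about counts that vary with $k$.

## 4 The preconditioned GSOR method

Suppose that $T$ is positive semidefinite. Following Hezari et al. [7], multiply the complex system by $1-i$. This replaces $(W,T)$ by $(W+T,\,T-W)$. The eigenvalues of $(W+T)^{-1}(T-W)$ lie in $[-1,1]$, so we may take $\rho=1$. Then $\beta_*=2\sqrt2-2\approx0.828$, and for this parameter $\gamma=\sqrt2$. Substitution in Theorems 1–4 gives the following result.

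**Corollary 1.** *Let $T$ be positive semidefinite. IGSOR with $\beta=2\sqrt2-2$, applied to the preconditioned system, converges in each of the following cases, where the energy norm is that of $W+T$:*

1. *rule (J) in the energy norm, with $\varepsilon<1-1/\sqrt2\approx0.293$;*
2. *rule (S) in a norm of distortion at most $\kappa$, with $\varepsilon<(\sqrt2-1)\sqrt\kappa/(\kappa+1)$;*
3. *rule (S) in the energy norm and Galerkin inner solves, with $\varepsilon<\sin(\pi/8)\approx0.383$.*

For the Euclidean norm, $\kappa=\kappa_2(W+T)$ in the second case.

## 5 Numerical examples

The values below are obtained by evaluating the formulas of Section 2. They are not results of experiments.

**Example 1.** Let $\rho=1$ and $\beta=2\sqrt2-2$. Exact GSOR has convergence factor $0.172$. With rule (S) in the energy norm, (9) gives the worst-case factors $0.277$ for $\varepsilon=10^{-2}$ and $0.641$ for $\varepsilon=10^{-1}$. With the Euclidean norm and $\varepsilon=10^{-2}$, convergence is guaranteed over the whole class exactly when $\sqrt\kappa+1/\sqrt\kappa<100(\sqrt2-1)$, that is, for $\kappa$ below about $1714$.

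**Example 2.** Let $\rho=10$ and use the energy norm. The critical tolerances are as follows.

| $\beta$ | Exact GSOR factor | $\varepsilon_J$ | $\varepsilon_S$ | $\varepsilon_G$ |
|---|---|---|---|---|
| $\beta_*\approx0.181$ | 0.819 | 0.0050 | 0.0045 | 0.0090 |
| $0.1$ | 0.900 | 0.0846 | 0.0805 | 0.0805 |

The parameter that is best for exact solves is thus sensitive to inner errors, and a moderate reduction of $\beta$ allows much looser solves.

## 6 Conclusion

We have replaced the sufficient condition of [3] for the inexact GSOR method by exact worst-case thresholds. For the joint rule and for Galerkin solvers, the thresholds in the energy norm have closed forms for every admissible $\beta$. For the separate rule we have found the exact worst-case convergence factor for any given distortion of the norm, with a closed-form threshold for $\beta\ge\beta_*$. For the shifted method with a fixed number of exact sweeps, convergence holds for all systems and all admissible parameters precisely when that number is one or even. The sharp tolerance for CG with a fixed preconditioner is not determined here.

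## References

[1] L. Adams, *m-step preconditioned conjugate gradient methods*, SIAM J. Sci. Stat. Comput. **6** (1985) 452–463.

[2] M. J. Castel, V. Migallón, J. Penadés, *On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning*, Electron. Trans. Numer. Anal. **12** (2001) 88–112.

[3] V. Edalatpour, D. Hezari, D. K. Salkuyeh, *Two efficient inexact algorithms for a class of large sparse complex linear systems*, Mediterr. J. Math. **13** (2016) 2301–2318.

[4] A. Frommer, D. B. Szyld, *H-splittings and two-stage iterative methods*, Numer. Math. **63** (1992) 345–356.

[5] O. Gannot, *A frequency-domain analysis of inexact gradient methods*, Math. Program. **194** (2022) 975–1016; arXiv:1912.13494.

[6] G. H. Golub, M. L. Overton, *The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems*, Numer. Math. **53** (1988) 571–593.

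[7] D. Hezari, V. Edalatpour, D. K. Salkuyeh, *Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations*, Numer. Linear Algebra Appl. **22** (2015) 761–776.

[8] A. V. Knyazev, I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl. **29** (2007) 1267–1280.

[9] P. J. Lanzkron, D. J. Rose, D. B. Szyld, *Convergence of nested classical iterative methods for linear systems*, Numer. Math. **58** (1991) 685–702.

[10] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016) 57–95.

[11] D. K. Salkuyeh, D. Hezari, V. Edalatpour, *Generalized SOR iterative method for a class of complex symmetric linear system of equations*, Int. J. Comput. Math. **92** (2015) 802–815.

[12] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, A. Gasnikov, *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv:2503.06628 (2025).
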